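# The Price of Non-Linearity in Stochastic Proportional Polling with Many Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Non-linear Stochastic Proportional Polling (NSPP) problem asks for a polling vector that is proportional to the reward probabilities it induces. Yazidi, Hammer and Leslie gave a two-timescale learning automaton that converges to an approximation of this vector. We determine how many polls any method needs in the worst case. Consider $n$ actions with continuous non-increasing reward functions whose values at the solution sum to at least $\sigma$. For large $n$, $1\le\sigma\le n/10$, and $\varepsilon$ at most a small constant times $1/\sigma$, reaching Euclidean accuracy $\varepsilon$ with probability $3/4$ takes $\Theta\big(n^2/(\sigma\varepsilon^2\ln n)\big)$ polls. The lower bound holds even if the reward functions are strictly decreasing and Lipschitz and only one coordinate of the solution is wanted. With constant reward probabilities, $O(n/(\sigma\varepsilon^2))$ polls suffice. In this range, non-linearity therefore costs a factor of order at least $n/\ln n$.**

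Keywords: *Learning Automata, Proportional Polling, Resource Allocation, Minimax Lower Bounds, Polynomial Approximation.*

## I. Introduction

A Learning Automaton (LA) repeatedly draws an action from a probability vector and adjusts that vector in response to random rewards. In proportional polling, which goes back to Papadimitriou and Maritsas [2], each action should be polled in proportion to its reward probability. In the non-linear version, NSPP, the reward probability of an action is an unknown decreasing function of its own polling probability.

Yazidi, Hammer and Leslie [1] proposed an LA that estimates the reward probabilities on a fast timescale and moves the polling vector on a slow one. For strictly decreasing Lipschitz reward functions, they proved almost sure convergence to a point that approaches the solution as their exploration parameter vanishes. Their theorem gives no rate, and their experiments use at most four actions. We ask how fast any scheme can be when there are many actions.

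Three features of the problem determine the answer:

- The share of each action depends on all the others through one normalizing constant.
- This constant is a non-smooth function of the reward functions, so small errors on many rarely polled actions need not cancel.
- The reward function of an action can be observed at the argument $u$ only by polling that action with probability $u$. A learner cannot concentrate its effort on a few rarely polled actions without changing what it measures.

Let $\sigma\ge1$ be a known lower bound on the sum of the reward probabilities at the solution. Our contributions are as follows.

1) We prove that every learner needs $\Omega(n^2/(\sigma\varepsilon^2\ln n))$ polls in the worst case to find the share of one specified action within $\varepsilon$. This holds for large $n$, $\sigma\le n/10$ and $\varepsilon\le c/\sigma$, with reward functions that satisfy the assumptions of [1] (Theorem 1). In particular, it covers the automaton of [1] under every choice of step sizes, exploration and averaging.
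2) We give a scheme that finds the whole vector within Euclidean distance $\varepsilon\le 1$, with probability at least $3/4$, using $O(n^2/(\sigma\varepsilon^2\ln n))$ polls. It needs only continuous non-increasing reward functions (Theorem 2).
3) We compare this cost with two benchmarks. Constant reward probabilities need only $O(n/(\sigma\varepsilon^2))$ polls (Proposition 1). In the non-linear problem, the whole vector can be found within $\ell_1$ distance $\varepsilon$ using $O(n^2\ln n/(\sigma\varepsilon^2))$ polls (Proposition 4). So in the range of Theorem 1, one share is almost as hard to learn as all shares in $\ell_1$.

Section II reviews earlier work, and Section III formulates the problem. Section IV proves the lower bound, Section V presents the matching scheme, and Section VI concludes. Two approximation lemmas are proved in the appendices.

## II. Preliminaries

The guarantees in [1], and in the related work of Granmo and Oommen on the stochastic non-linear knapsack problem [3], are asymptotic. We know of no published minimax bounds for NSPP. Wang, Bai, Sun and Joachims [4] give finite-time bounds for selecting arms in proportion to their merit, but their mean rewards do not depend on the policy. Fontaine, Mannor and Perchet [5] study resource allocation with diminishing returns, but they observe a noisy derivative for every resource in every round. Wang et al. [6] estimate functionals of a population of arms that may be sampled at will. None of the models in [4]–[6] has the third feature listed above.

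Our methods come from the estimation of non-smooth functionals. The pairing of moment-matching priors with polynomial estimators is due to Lepski, Nemirovski and Spokoiny [7], and was developed in [8]–[10]. The closest result is that of Jiao, Han and Weissman [11], who obtain the minimax rate for estimating the $L_1$ distance between discrete distributions. The logarithm in our rate has the same origin as theirs. Lemma 2 is a version of an approximation bound familiar from this literature, and we prove it for completeness.

Two further ingredients are needed for NSPP. The first is a family of environments in which the polling constraint defeats every adaptive learner. The second is an estimator for a sum of roots of unknown monotone functions, valid simultaneously for all values of the normalizing constant and with no lower limit on $\varepsilon$.

## III. Problem formulation

### A. Environments and learners

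An *environment* consists of $n\ge2$ continuous non-increasing functions $p_i:[0,1]\to[0,1]$. A *solution* is a probability vector $x^{opt}$ such that

$$p_i(x_i^{opt})=S\,x_i^{opt}\quad(1\le i\le n),\qquad S=\sum_j p_j(x_j^{opt}).\tag{1}$$

For $1\le\sigma\le n$, let $\mathcal E(n,\sigma)$ be the set of environments having a solution with $S\ge\sigma$. Every share $x_i^{opt}$ is then at most $1/\sigma$, so estimating a single share is of interest only for accuracies below $1/\sigma$.

At time $t$, a *learner* chooses a probability vector $x(t)$, using the past and its own randomness. An action $i(t)$ is then drawn from $x(t)$. The learner sees $i(t)$ and a Bernoulli reward with mean $p_{i(t)}(x_{i(t)}(t))$. After at most $T$ polls it outputs a probability vector $\hat x$. Its memory and computation are unrestricted.

Let $T^*(n,\sigma,\varepsilon)$ be the least $T$ for which some learner satisfies

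$$P(\|\hat x-x^{opt}\|_2\le\varepsilon)\ge3/4$$

throughout $\mathcal E(n,\sigma)$. This is the static estimation task of [1, Section V-B] with a different loss. The loss there averages the errors over the actions, which for large $n$ hides the error of any individual action.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A term $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters.

### B. Characterization of the solution

**Lemma 1.** *For $s\ge1$, the equation $p_i(u)=su$ has a unique root $r_i(s)\in[0,1]$. Put $G(s)=\sum_i r_i(s)$ and $z_i(u)=\sqrt{u\,p_i(u)}$.*

*(a) The function $r_i$ is non-increasing, and strictly decreasing while positive. For $s,s'\ge1$,*
$$|r_i(s)-r_i(s')|\le|s'/s-1|\,r_i(s').$$

*(b) The environment lies in $\mathcal E(n,\sigma)$ if and only if $G(\sigma)\ge1$. In that case the solution is unique, $S$ is the only root of $G(s)=1$, and $x_i^{opt}=r_i(S)$.*

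*(c) With $r=r_i(s)$,*

$$\begin{aligned}u\sqrt s-z_i(u)&\ge\tfrac12\sqrt s\,(u-r)&&\text{if }u\ge r,\\ z_i(u)-u\sqrt s&\ge\tfrac13\sqrt s\,\min(u,r-u)&&\text{if }u\le r.\end{aligned}$$

*Proof.* The function $p_i(u)-su$ is continuous and strictly decreasing in $u$. It is non-negative at $0$ and non-positive at $1$, so it has a unique root. For $u>0$ it is also strictly decreasing in $s$, which gives the monotonicity in (a). Consequently $s\,r_i(s)=p_i(r_i(s))$ is non-decreasing, which gives the inequality in (a).

By (a), $G$ is continuous and is strictly decreasing while positive. Also $G(s)\le n/s$. This proves (b), once we exclude a second solution $x'$ with $S'<S$. Such a solution would have $x_i'>x_i^{opt}$ whenever $x_i^{opt}>0$, which is impossible for two probability vectors.

If $u\ge r$, then $p_i(u)\le sr$, so $z_i(u)\le\sqrt{sur}\le\sqrt s\,(u+r)/2$. If $u\le r$ and $d=\min(u,r-u)$, then $z_i(u)^2\ge sur\ge su(u+d)\ge s(u+d/3)^2$. □

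### C. Constant reward probabilities

**Proposition 1.** *If the $p_i$ are constant and $\sum_ip_i\ge\sigma$, then $\lceil16n/(\sigma\varepsilon^2)\rceil$ polls give Euclidean accuracy $\varepsilon$ with probability at least $3/4$.*

*Proof.* Poll uniformly $T$ times, and let $\hat p_i$ be $n/T$ times the number of rewards from action $i$. Put $\hat S=\sum_i\hat p_i$ and $\hat x=\hat p/\hat S$, taking any probability vector if $\hat S=0$. Both $E\|\hat p-p\|_2^2$ and $E(\hat S-S)^2$ are at most $nS/T$. Since

$$S(\hat x-x^{opt})=(\hat p-p)+(S-\hat S)\hat x,$$

we have $E\|\hat x-x^{opt}\|_2^2\le4n/(ST)$. Markov's inequality completes the proof. □

## IV. A lower bound for every polling scheme

### A. Details of the hard environments

The construction uses the following lemma, proved in Appendix A.

**Lemma 2.** *Let $L$ be a positive integer and let $\varphi_0\in(0,\pi/2]$ satisfy $L\sin\varphi_0\ge54$. There are probability measures $\nu_+,\nu_-$ on $[-1,1]$, with equal moments up to order $L$, such that*

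$$\int(w-\cos\varphi_0)_+\,d(\nu_--\nu_+)(w)\ge\frac{\sin\varphi_0}{108L}.$$

Let $n$ be large, $1\le\sigma\le n/10$ and $0<\varepsilon\le c/\sigma$. Define

$$s_0=2\sigma,\qquad m=\lfloor n/2\rfloor,\qquad a=\frac1{8ms_0},$$

$$L=\lceil\ln n\rceil,\qquad\gamma=1600\,\sigma\varepsilon,\qquad J=216L\gamma .$$

We take $n$ large enough and $c$ small enough that $L\ge54$ and $J\le L/54$.

*a) Two priors.* Let $\rho=J$ if $J\le1$, and $\rho=(J^2+1)/2$ otherwise. Put $y_0=\max(1,\rho)$ and $M=2y_0$, and define $\varphi_0\in(0,\pi/2]$ by $\cos\varphi_0=(y_0-1)/\rho$. In both cases,

$$\rho\sin\varphi_0=J,\qquad\rho^2/y_0\le J^2,\qquad L\sin\varphi_0\ge54,\qquad2\le M\le\ln^2n.\tag{2}$$

Let $\mu_\pm$ be the law of $y=y_0-\rho w$ when $w\sim\nu_\pm$. These two laws are supported on $[0,M]$ and have equal moments up to order $L$. Define

$$f(y)=\begin{cases}y,&y\le1,\\1+(y-1)/M,&y\ge1,\end{cases}\qquad f_\pm=\int f\,d\mu_\pm .$$

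Then $0\le f\le2$ on $[0,M]$. Moreover, $f(y)$ is an affine function minus $(1-1/M)(1-y)_+$, and $(1-y)_+=\rho(w-\cos\varphi_0)_+$. Lemma 2 and (2) give

$$f_+-f_-\ge\frac{J}{216L}=\gamma.\tag{3}$$

*b) The target action.* Action 1 has $p_1\equiv1/2$, so $r_1(s)=1/(2s)$.

*c) The light actions.* Define $\psi=1$ on $[0,1]$ and

$$\psi(v)=\frac v{1+M(v-1)}\qquad(1\le v\le2).$$

Continue $\psi$ linearly to $\psi(3)=0$, and set $\psi=0$ beyond $3$. This function is non-increasing and $M$-Lipschitz. There are $m$ light actions, with

$$p_i(u)=\frac{y_i}{8m}\,\psi(u/a).\tag{4}$$

The equation $p_i(av)=s_0av$ reads $y_i\psi(v)=v$. Hence $r_i(s_0)=a f(y_i)$.

*d) The ballast actions.* There are $k=\lceil2s_0\rceil$ ballast actions. Each has the reward function $s_0b-s_0^2(u-b)$, clipped to $[0,1]$, where $b$ is defined by

$$\frac1{2s_0}+ma\,\frac{f_++f_-}2+kb=1.\tag{5}$$

Then $0<kb\le1$ and $2s_0b\le1$. For $1\le s\le2s_0$ the clipping is therefore inactive at the root, which equals

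$$r_i(s)=b\,\frac{s_0+s_0^2}{s+s_0^2}.\tag{6}$$

For $n\ge20$ we have $1+m+k\le n$. Any remaining actions have reward function zero.

Only the $y_i$ are unknown. We write $P_\pm$ for probability when they are drawn independently from $\mu_\pm$.

### B. Remark: Role of the polling constraint

The reward probability (4) is linear in $y_i$ at every argument $u$, whereas the root $af(y_i)$ has a kink. Matching moments thus hides the difference between the two priors from the observations, although that difference moves the solution. Furthermore, a light action gives information only while its polling probability is below $3a$. This limits the information available about each light action, however the learner adapts.

### C. Lower bound proofs

**Proposition 2.** *All the environments above satisfy $G(\sigma)>1$. With $x^\circ=1/(2s_0)$,*

$$P_+(x_1^{opt}<x^\circ-2\varepsilon)=1-o(1),\qquad P_-(x_1^{opt}>x^\circ+2\varepsilon)=1-o(1).$$

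*Proof.* Let $\bar f$ be the average of $f(y_i)$ over the light actions. By (5),

$$G(s_0)-1=\frac1{8s_0}\Big(\bar f-\frac{f_++f_-}2\Big).\tag{7}$$

This is at least $-1/(4s_0)$. Lowering $s$ from $s_0$ to $\sigma$ raises $r_1$ by $1/(2s_0)$ and lowers no root. Hence $G(\sigma)>1$.

The function $f$ is $1$-Lipschitz and takes values in $[0,2]$, so the variance of $f(y_i)$ is at most $\min(\rho^2,1)\le J^2$. Chebyshev's inequality gives

$$P_\pm(|\bar f-f_\pm|>\gamma/4)\le CL^2/m=o(1).$$

Outside this event, (3) and (7) give $\pm(G(s_0)-1)\ge\gamma/(32s_0)$.

Put $\eta=\gamma/100$ and let $s=s_0(1\pm\eta)$. At $s_0$, the roots of the target and light actions sum to at most $3/(4s_0)$. By Lemma 1(a), this sum changes by at most $3\eta/(2s_0)$ between $s_0$ and $s$. By (6), the sum of the ballast roots changes by at most $\eta/s_0$. Therefore

$$|G(s)-G(s_0)|\le\frac{3\eta}{s_0}<\frac{\gamma}{32s_0}.$$

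With probability $1-o(1)$, it follows that $S>s_0(1+\eta)$ under $P_+$ and $S<s_0(1-\eta)$ under $P_-$. Since $x_1^{opt}=1/(2S)$, it differs from $x^\circ$ in the stated direction by more than $\eta x^\circ/2=2\varepsilon$. □

**Proposition 3.** *Let $K=\lfloor mL/(40J^2)\rfloor$. If a learner makes $T\le K/(6a)$ polls, the laws of its output under $P_+$ and $P_-$ are at total variation distance $o(1)$.*

*Proof.* Give each light action a tape of independent Bernoulli$(\omega_i)$ bits, where $\omega_i=y_i/(8m)$. When that action is drawn with polling probability $u<3a$, read its next bit and multiply it by an independent Bernoulli$(\psi(u/a))$ variable. When $u\ge3a$, return zero without reading. This reproduces (4).

Given the past, each poll reads tape $i$ with probability at most $3a$. The number of bits read from it is therefore dominated by a Binomial$(T,3a)$ variable, whose mean is at most $K/2$. Since $J\le L/54$, we have $K\ge n/L$. By the Chernoff bound, the probability that any tape is read more than $K$ times is at most $me^{-K/6}=o(1)$.

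We may thus cut every tape after $K$ bits and answer further reads with zero. The output is then a randomized function of the $m$ finite tapes, and this function is the same under both priors. It suffices to compare the laws of the tapes.

Let $\omega_0=y_0/(8m)\le1/2$ and $v_0=\omega_0(1-\omega_0)$. Relative to $K$ independent Bernoulli$(\omega_0)$ bits $B_l$, a tape with parameter $\omega$ has density

$$\prod_{l=1}^K\Big(1+\frac{\omega-\omega_0}{\sqrt{v_0}}\,\chi_l\Big),\qquad\chi_l=\frac{B_l-\omega_0}{\sqrt{v_0}} .$$

The products of distinct $\chi_l$ are orthonormal. Let $\Delta_j$ be the difference of $E(\omega-\omega_0)^j$ under the two priors. Then $\Delta_j=0$ for $j\le L$, and $|\Delta_j|\le2(\rho/(8m))^j$ for all $j$. By (2),

$$A:=\frac{K\rho^2}{(8m)^2v_0}\le\frac{KJ^2}{4m}\le\frac L{160}.$$

The squared $L^2$ distance between the two mixture densities is therefore

$$\sum_{j>L}\binom Kj\frac{\Delta_j^2}{v_0^{\,j}}\le4\sum_{j>L}\frac{A^j}{j!}\le4\sum_{j>L}\Big(\frac e{160}\Big)^j\le4e^{-4L}\le\frac4{n^4}.$$

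So the total variation distance is at most $n^{-2}$ for one tape, and at most $1/n$ for all $m$ independent tapes. □

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $1\le\sigma\le n/10$ and $0<\varepsilon\le c/\sigma$. For every learner making*

$$T\le\frac{c\,n^2}{\sigma\varepsilon^2\ln n}$$

*polls, there is an environment in $\mathcal E(n,\sigma)$ in which*

$$P(|\hat x_1-x_1^{opt}|>\varepsilon)\ge2/5 .$$

*Its reward functions are positive, strictly decreasing and Lipschitz with constant at most $8\sigma^2\ln^4n$. If $\varepsilon\le c/(\sigma\ln n)$, the Lipschitz constant is at most $8\sigma^2$.*

*Proof.* The definitions give

$$\frac K{6a}\ge\frac{m^2\sigma L}{30J^2}\ge\frac{c\,n^2}{\sigma\varepsilon^2\ln n},$$

so Proposition 3 applies. Hence

$$P_+(\hat x_1\ge x^\circ)+P_-(\hat x_1<x^\circ)\ge1-o(1).$$

By Proposition 2, under one of the priors the error exceeds $2\varepsilon$ with probability at least $1/2-o(1)$. For large $n$, we can therefore fix values $y_i$ for which this probability is at least $0.45$.

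Now replace every $p_i(u)$ by $(1-2\zeta)p_i(u)+\zeta(2-u)$, with $\zeta>0$ small. The new functions are positive, strictly decreasing, and within $2\zeta$ of the old ones. The law of the output changes by at most $2\zeta T$ in total variation, and each root $r_i(s)$ moves by at most $2\zeta$. Recall that $G(\sigma)>1$ and that $G$ is strictly decreasing near $S$. For small $\zeta$, the new environment therefore lies in $\mathcal E(n,\sigma)$, and its solution tends to the old one as $\zeta\to0$. A sufficiently small $\zeta$ gives the probability bound.

The ballast functions have Lipschitz constant $4\sigma^2$, and the light functions have Lipschitz constant at most $2\sigma M^2$. The perturbation preserves these bounds. Finally, $M\le\ln^2n$, and $M=2$ when $J\le1$, which holds if $\varepsilon\le c/(\sigma\ln n)$. □

## V. A polling scheme that attains the bound

The scheme first confines each share to a short interval. It then estimates the sum of the roots more accurately than these intervals determine it, and solves for $S$.

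### A. Building blocks

*a) Scans.* Suppose that levels $u_i\in[0,1]$ are prescribed for some actions. Partition these actions into groups, each with total level at most one and each omitting at least one of the $n$ actions. Greedy packing needs at most $2+2\sum_iu_i$ groups.

For each group, use the prescribed levels as polling probabilities and put the remaining probability on an action outside the group. Poll an independent Poisson$(\tau)$ number of times, and count the rewards of each member of the group. We call this a *scan of intensity $\tau$*. By Poisson splitting, the counts are independent and

$$N_i\sim\text{Poisson}\big(\tau z_i(u_i)^2\big),\qquad E[\text{number of polls}]\le2\tau\Big(1+\sum_iu_i\Big).\tag{8}$$

*b) Windows.* A *$D$-system* is a family of closed intervals $I_i\subseteq[0,1]$, called windows, whose lengths sum to at most $D$ and whose left endpoints $\ell_i$ sum to at most one. Any levels $u_i\in I_i$ then sum to at most $1+D$. The system is *correct* if $x_i^{opt}\in I_i$ for every $i$. Let $\tilde r_i(s)$ be the point of $I_i$ nearest to $r_i(s)$.

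**Lemma 3.** *Fix a $D$-system, an integer $Q\ge1$, and $h,\beta>0$. Using at most $CQ\beta(1+D)/(\sigma h^2)$ polls in expectation, one can compute non-increasing step functions $\hat r_i$ such that, with probability at least $1-2n(Q+1)e^{-\beta}$,*

$$\tilde r_i(s)\le\hat r_i(s)\le\tilde r_i(s)+h+|I_i|/Q\qquad\text{for all }i\text{ and all }s\ge\sigma.\tag{9}$$

*Proof.* Place $Q+1$ equally spaced points in each window, including its endpoints. Visit them with $Q+1$ scans of intensity $\tau=25\beta/(\sigma h^2)$. The cost follows from (8).

For a Poisson$(\lambda)$ variable $N$, the Chernoff bound and the inequality $k\ln(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$ give

$$P(|\sqrt N-\sqrt\lambda|>\sqrt\beta)\le2e^{-\beta}.$$

So, with the stated probability, all the estimates $\hat z_i(u)=\sqrt{N/\tau}$ are within $e_0=h\sqrt\sigma/5$ of $z_i(u)$.

Let $\hat r_i(s)$ be the smallest grid point that passes the test $\hat z_i(u)+e_0<u\sqrt s$, or the right endpoint of $I_i$ if none passes. This is non-increasing in $s$. On the event above, every passing point exceeds $r_i(s)$. By Lemma 1(c), every grid point $u\ge r_i(s)+h$ passes. These two facts give (9). □

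**Proposition 4.** *For every $D>0$, there is a procedure that, in any environment of $\mathcal E(n,\sigma)$, returns a correct $D$-system with probability at least $0.99$. Its expected number of polls is at most*

$$\frac{C(1+D)\,n^2\ln n}{\sigma D^2}.$$

*Proof.* Put $D_j=2^jD$. The windows $[0,1]$ form a correct $D_j$-system once $D_j\ge n$. We show how to pass from a $D_j$-system to a $D_{j-1}$-system for $j\ge1$.

Apply Lemma 3 with $Q=8$, $h=D_j/(8n)$ and $\beta=\ln n+j+8$. Put $w_i=h+|I_i|/8$ and $W=\sum_iw_i\le D_j/4$, and let

$$\mathcal S=\Big\{s\ge\sigma:\ 1\le\sum_i\hat r_i(s)\le1+W\Big\}.$$

The new windows are

$$\Big[\min_{\mathcal S}\hat r_i-w_i,\ \max_{\mathcal S}\hat r_i\Big]\cap[0,1].$$

If $\mathcal S$ is empty, or the new left endpoints sum to more than one, stop and report failure.

Because all the $\hat r_i$ are non-increasing, $\sum_i(\max_{\mathcal S}\hat r_i-\min_{\mathcal S}\hat r_i)\le W$. The new total length is thus at most $2W\le D_{j-1}$. If the old system is correct and (9) holds, then $\tilde r_i(S)=x_i^{opt}$ and $S\in\mathcal S$. In that case the procedure does not fail, and the new system is correct.

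The failure probabilities sum to at most $\sum_{j\ge1}18e^{-j-8}<0.01$. The expected costs sum to at most

$$\sum_{j\ge1}\frac{Cn^2(\ln n+j+8)(1+2^jD)}{\sigma4^jD^2},$$

which gives the stated bound. □

Any probability vector in a correct $D$-system is within $\ell_1$ distance $D$ of $x^{opt}$. Taking $D=\varepsilon\le1$ gives the $\ell_1$ bound quoted in Section I. That bound exceeds the lower bound by a factor of order $\ln^2n$. The next lemma, proved in Appendix B, lets us remove this factor for the Euclidean loss.

*c) A comparison statistic with small bias.*

**Lemma 4.** *Given $R\ge1$ independent Poisson counts with a common unknown mean $\lambda\ge0$, and auxiliary randomness, one can compute a function $Y:(0,\infty)\to\mathbb R$ with the following properties.*

*(a) Always $|Y|\le3\cdot7^R$, and $(0,\infty)$ splits into at most $CR$ intervals on which $Y$ is constant.*

*(b) For every $\mu>0$,*

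$$\big|EY(\mu)-\mathbb 1\{\lambda>\mu\}\big|\le C\Big(1+R\min\big(1,|\sqrt\lambda-\sqrt\mu|\big)\Big)^{-3}.$$

### B. Details of the scheme

Let $0<\delta\le1$, let $n$ be large, and put

$$R=\lfloor(\ln n)/10\rfloor,\qquad D=\delta R^2,\qquad\tau=\frac{n^2}{\sigma\delta^2R^2}.$$

1) Find a $D$-system by Proposition 4, and output an arbitrary vector if that procedure reports failure. Call action $i$ *long* if $|I_i|>D/\sqrt n$, and *short* otherwise. At most $\sqrt n$ actions are long.

2) Apply Lemma 3 with $Q=R^2$, $h=\delta/\sqrt n$ and $\beta=3\ln n$. Keep the functions $\hat r_i$ of the long actions.

3) For each short action, independently draw $\xi_i\sim\text{Bernoulli}(R^{-2})$ and a level $U_i$ uniform on $I_i$. Run $R$ scans of intensity $\tau$ on the actions with $\xi_i=1$, at the levels $U_i$. Compute $Y_i$ from the counts of action $i$ by Lemma 4, and put
$$Z_i(s)=\xi_iR^2|I_i|\,Y_i(\tau sU_i^2),$$
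with $Z_i=0$ when $\xi_i=0$.

4) Choose $\hat S\ge\sigma$ to minimize $|\hat G(s)-1|$, where $\hat G$ is the step function
$$\hat G(s)=\sum_{i\text{ long}}\hat r_i(s)+\sum_{i\text{ short}}\big(\ell_i+Z_i(s)\big).$$

5) Form the vector with entries $\hat r_i(\hat S)$ for long actions and $\ell_i$ for short actions. Output its Euclidean projection onto the probability simplex.

### C. Accuracy proofs

Put $\tilde G(s)=\sum_i\tilde r_i(s)$.

**Proposition 5.** *There is an absolute constant $C_1$ such that, for large $n$ and conditionally on the windows,*

$$\sup_{s\ge\sigma}|\hat G(s)-\tilde G(s)|\le C_1\delta$$

*with probability at least $0.98$.*

*Proof. Long actions.* With probability $1-o(1)$, (9) holds. The total error of the long actions is then at most $\sqrt n\,h+D/Q=2\delta$ for every $s\ge\sigma$.

*Bias of the short actions.* Fix $s\ge\sigma$ and a short action $i$, and put $r=r_i(s)$. Given $\xi_i=1$ and $U_i=u>0$, Lemma 4 applies with $\lambda=\tau z_i(u)^2$ and $\mu=\tau su^2$. Here $\lambda>\mu$ exactly when $u<r$. Lemma 1(c) and the identity $R\sqrt{\tau\sigma}=n/\delta$ give

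$$R\,|\sqrt\lambda-\sqrt\mu|\ge\frac n{3\delta}\min(u,|u-r|).$$

Also $\tilde r_i(s)=\ell_i+\int_{I_i}\mathbb 1\{u<r\}\,du$. Consequently,

$$\begin{aligned}|\ell_i+EZ_i(s)-\tilde r_i(s)|&\le C\int_{I_i}\Big[R^{-3}+\Big(1+\frac{nu}{3\delta}\Big)^{-3}+\Big(1+\frac{n|u-r|}{3\delta}\Big)^{-3}\Big]du\\&\le C\Big(\frac{|I_i|}{R^3}+\frac\delta n\Big).\end{aligned}$$

The total bias is at most $C(D/R^3+\delta)\le C\delta$.

*Fluctuation of the short actions.* The random functions $Z_i$ are independent and bounded in absolute value by $b_i=3\cdot7^RR^2|I_i|$. As $s$ varies, the vector $(Z_i(s))_i$ takes at most $N=CnR$ values. Symmetrization, followed by the maximal inequality for $N$ Rademacher sums [12], gives

$$E\sup_s\Big|\sum_{i\text{ short}}\big(Z_i(s)-EZ_i(s)\big)\Big|\le2\Big(2\ln(2N)\sum_{i\text{ short}}b_i^2\Big)^{1/2}.$$

By the definition of a short action,

$$\sum_{i\text{ short}}|I_i|^2\le D^2/\sqrt n.\tag{10}$$

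The expectation is therefore at most $C\sqrt{\ln n}\;7^RR^4n^{-1/4}\delta$. Since $7^R\le n^{1/5}$, this is $o(1)\,\delta$. Markov's inequality completes the proof. □

**Theorem 2.** *For all $n\ge2$, $1\le\sigma\le n$ and $0<\varepsilon\le1$,*

$$T^*(n,\sigma,\varepsilon)\le\frac{Cn^2}{\sigma\varepsilon^2\ln n}.$$

*Proof.* First let $n$ be large. With probability at least $0.97$, the windows are correct and the conclusion of Proposition 5 holds. Then $\tilde G(S)=1$, so

$$|\hat G(\hat S)-1|\le|\hat G(S)-1|\le C_1\delta,\qquad|\tilde G(\hat S)-1|\le2C_1\delta .$$

The differences $\tilde r_i(\hat S)-\tilde r_i(S)$ all have the same sign. Hence

$$\sum_i|\tilde r_i(\hat S)-x_i^{opt}|=|\tilde G(\hat S)-1|\le2C_1\delta.$$

Replacing $\tilde r_i(\hat S)$ by $\hat r_i(\hat S)$ for the long actions adds at most $2\delta$ to the Euclidean error. By (10), replacing it by $\ell_i$ for the short actions adds at most $Dn^{-1/4}\le\delta$. Projection onto the simplex does not increase the error. The choice $\delta=\varepsilon/(2C_1+3)$ therefore gives accuracy $\varepsilon$.

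We now bound the expected cost, using $1+D\le2R^2$.

- Step 1 costs at most $Cn^2\ln n/(\sigma\delta^2R^2)$.
- Step 2 costs at most $CnR^4\ln n/(\sigma\delta^2)$.
- In Step 3, the selected levels have expected sum at most $(1+D)/R^2\le2$. By (8), this step costs at most $6R\tau=6n^2/(\sigma\delta^2R)$.

Each of these is $O(n^2/(\sigma\varepsilon^2\ln n))$. For the finitely many remaining values of $n$, Proposition 4 with $D=\varepsilon$ gives the same order.

Finally, stop the scheme once it has used ten times the bound on its expected cost. This gives a fixed budget and adds at most $0.1$ to the failure probability. □

Theorems 1 and 2 together determine the minimax cost.

**Corollary 1.** *For $n\ge n_0$, $1\le\sigma\le n/10$ and $0<\varepsilon\le c/\sigma$,*

$$T^*(n,\sigma,\varepsilon)=\Theta\Big(\frac{n^2}{\sigma\varepsilon^2\ln n}\Big),$$

*with absolute implied constants. The same holds if the error is measured in the maximum norm or in one specified coordinate. For $\sigma=1$ and $\varepsilon\le c/\ln n$, it also holds when the reward functions are restricted to be positive, strictly decreasing and $8$-Lipschitz.*

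## VI. Conclusion

In the range of Corollary 1, we have determined the worst-case number of polls for NSPP up to a constant factor. It is nearly quadratic in the number of actions, whereas a linear number suffices for constant reward probabilities. Under the assumptions of [1], no tuning or redesign of the two-timescale automaton can close this gap.

The result is a minimax statement. The hard environments depend on $n$, $\sigma$ and $\varepsilon$, and the constants, including $n_0$, are large and have not been optimized. The matching scheme is also a batch procedure for a static environment. It remains open whether an incremental LA can attain the same rate.

## References

[1] A. Yazidi, H. Hammer, and D. S. Leslie, "A two-timescale learning automata solution to the nonlinear stochastic proportional polling problem," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 2024.

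[2] G. I. Papadimitriou and D. G. Maritsas, "Learning automata-based receiver conflict avoidance algorithms for WDM broadcast-and-select star networks," *IEEE/ACM Transactions on Networking*, vol. 4, no. 3, pp. 407–412, 1996.

[3] O.-C. Granmo and B. J. Oommen, "Solving stochastic nonlinear resource allocation problems using a hierarchy of twofold resource allocation automata," *IEEE Transactions on Computers*, vol. 59, no. 4, pp. 545–560, 2010.

[4] L. Wang, Y. Bai, W. Sun, and T. Joachims, "Fairness of exposure in stochastic bandits," in *International Conference on Machine Learning*, 2021. arXiv:2103.02735.

[5] X. Fontaine, S. Mannor, and V. Perchet, "An adaptive stochastic optimization algorithm for resource allocation," in *Algorithmic Learning Theory*, 2020.

[6] Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse, "Beyond the best: Estimating distribution functionals in infinite-armed bandits," in *Advances in Neural Information Processing Systems*, 2022. arXiv:2211.01743.

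[7] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, vol. 113, 1999.

[8] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, vol. 39, 2011.

[9] G. Valiant and P. Valiant, "The power of linear estimators," in *IEEE Symposium on Foundations of Computer Science*, 2011.

[10] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, vol. 62, 2016.

[11] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Transactions on Information Theory*, vol. 64, 2018. arXiv:1705.00807.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

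[13] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

## Appendix A: Proof of Lemma 2

Let $g(\varphi)=(\cos\varphi-\cos\varphi_0)_+$. For $j\ge1$, two integrations by parts give

$$\int_0^\pi g(\varphi)\cos j\varphi\,d\varphi=-\frac{\sin\varphi_0\cos j\varphi_0}{j^2}+\frac1{j^2}\int_0^{\varphi_0}\cos\varphi\cos j\varphi\,d\varphi.\tag{11}$$

A third integration by parts bounds the last integral in absolute value by $\big(\cos\varphi_0+(1-\cos\varphi_0)\big)/j=1/j$.

For $L<j<3L$, put $c_j=1-|j-2L|/L$, so that $\sum_jc_j=L$. Then

$$H(\alpha):=\sum_jc_j\cos j\alpha=F_L(\alpha)\cos(2L\alpha),\qquad F_L(\alpha)=\frac{\sin^2(L\alpha/2)}{L\sin^2(\alpha/2)}.$$

Here $F_L$ is the Fejér kernel, whose integral over a period is $2\pi$. Define

$$\kappa(\varphi)=\sum_jc_j\cos j\varphi_0\cos j\varphi=\tfrac12\big(H(\varphi-\varphi_0)+H(\varphi+\varphi_0)\big).$$

Then $\int_0^\pi|\kappa|\le\pi$. All frequencies of $\kappa$ exceed $L$, so $\kappa$ is orthogonal on $[0,\pi]$ to $1,\cos\varphi,\dots,\cos^L\varphi$.

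Since $|H(2\varphi_0)|\le1/(L\sin^2\varphi_0)\le L/3$, we have

$$\sum_jc_j\cos^2j\varphi_0=\tfrac12\big(L+H(2\varphi_0)\big)\ge L/3.$$

Combining this with (11) and $L\sin\varphi_0\ge54$ gives

$$\int_0^\pi g\kappa\le-\frac{\sin\varphi_0}{27L}+\frac1{L^2}\le-\frac{\sin\varphi_0}{54L}.$$

The positive and negative parts of $\kappa$ on $[0,\pi]$ have the same mass, which lies in $(0,\pi/2]$. Normalize them to probability measures, and let $\nu_+$ and $\nu_-$ be their respective images under $\varphi\mapsto\cos\varphi$. Orthogonality gives the equal moments, and the last display gives the required gap. □

## Appendix B: Proof of Lemma 4

*a) From counts to bits.* Let $N_1,\dots,N_R$ be the counts, and let $V_1,\dots,V_R$ be independent uniform variables on $(0,1)$. For $\mu\le16$, put $t(\mu)=1$. For $\mu>16$, let $t(\mu)$ be the median of a Poisson$(\mu)$ variable plus an independent uniform variable on $(0,1)$. This median is unique and non-decreasing in $\mu$. Define

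$$B_l=\mathbb 1\{N_l+V_l>t(\mu)\},\qquad q(\lambda)=P(B_l=1),\qquad\varphi(\lambda)=\arccos(1-2q(\lambda)).$$

For fixed $\mu$, the function $\varphi$ is increasing. Its value $\varphi_\mu$ at $\lambda=\mu$ is $\arccos(2e^{-\mu}-1)$ if $\mu\le16$, and $\pi/2$ otherwise. We claim that

$$|\varphi(\lambda)-\varphi_\mu|\ge c\min\big(1,|\sqrt\lambda-\sqrt\mu|\big).\tag{12}$$

Put $z=\sqrt\lambda$. By monotonicity, it suffices to show that $d\varphi/dz\ge c$ whenever $z>0$ and $|z-\sqrt\mu|\le1$. Note that $d\varphi/dq=(q(1-q))^{-1/2}\ge2$.

If $\mu\le16$, then $q=1-e^{-z^2}\le z^2$. Hence $d\varphi/dz\ge2e^{-z^2/2}\ge c$, because $z\le5$.

If $\mu>16$, let $j=\lfloor t(\mu)\rfloor$. A median lies within one standard deviation of the mean, so $|j-\mu|\le\sqrt\mu+1$. The function $q$ is a fixed convex combination of $P(N_1\ge j)$ and $P(N_1\ge j+1)$. Thus $dq/d\lambda$ is the same combination of $P(N_1=j-1)$ and $P(N_1=j)$.

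For $k\in\{j-1,j\}$, we have $1\le k\le2\mu$ and $|k-\lambda|\le4\sqrt\mu$. Also $\lambda\ge9\mu/16$. Stirling's bound and the inequality $\ln v\le v-1$ give

$$P(N_1=k)\ge\frac1{e\sqrt k}\exp\Big(-\frac{(k-\lambda)^2}\lambda\Big)\ge\frac c{\sqrt\mu}.$$

Since $d\lambda/dz=2z\ge\sqrt\mu$, this proves (12).

*b) A polynomial approximation of the step.* Round $\varphi_\mu$ down to a multiple $\alpha$ of $1/R$. Let $\chi_\alpha$ be the $2\pi$-periodic function equal to $\mathbb 1\{|\varphi|>\alpha\}$ on $[-\pi,\pi]$. With $d=\lceil R/2\rceil$, let

$$\mathcal K(\theta)\ \propto\ \Big(\frac{\sin(d\theta/2)}{\sin(\theta/2)}\Big)^4$$

be the Jackson kernel [13], normalized to have integral one over a period. It is an even non-negative trigonometric polynomial of degree $2d-2\le R$. Before normalization it has integral at least $cd^3$ and is at most $C\theta^{-4}$ on $[-\pi,\pi]$. Therefore

$$\int_{x\le|\theta|\le\pi}\mathcal K\le C(1+Rx)^{-3}\qquad(x\ge0).\tag{13}$$

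The convolution $\chi_\alpha*\mathcal K$ takes values in $[0,1]$. It is a cosine polynomial of degree at most $R$, with coefficients bounded in absolute value by $2$.

Now $\cos j\varphi=T_j(1-2q)$, where $T_j$ is the Chebyshev polynomial. By the Chebyshev recurrence, the absolute values of the coefficients of $T_j(1-2q)$ sum to at most $7^j$. Hence

$$(\chi_\alpha*\mathcal K)(\varphi)=\sum_{j=0}^Ra_jq^j,\qquad\sum_j|a_j|\le3\cdot7^R.$$

*c) The statistic.* Use the classical unbiased estimator of a polynomial in $q$,

$$Y(\mu)=\sum_{j=0}^Ra_jB_1\cdots B_j .$$

It is bounded by $3\cdot7^R$. For $\mu\le16$, the bits do not depend on $\mu$, and $\alpha$ is monotone with at most $\pi R+1$ values. For $\mu>16$, $\alpha$ is constant and each bit changes at most once. This proves part (a) of the lemma.

For part (b), note that $EY(\mu)=(\chi_\alpha*\mathcal K)(\varphi(\lambda))\in[0,1]$. If $|\varphi(\lambda)-\varphi_\mu|<2/R$, the claimed bound follows from (12) by taking $C$ large enough.

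Otherwise $\chi_\alpha(\varphi(\lambda))=\mathbb 1\{\lambda>\mu\}$, and the distance on the circle from $\varphi(\lambda)$ to either of the points $\pm\alpha$ is at least $|\varphi(\lambda)-\varphi_\mu|/2$. The bound then follows from (13) and (12). □
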